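# Two Readings of a Separating Sensor Keep Beliefs Nearly Sparse in Planar Navigation POMDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— The σ-approximation of Wray and Zilberstein keeps the $k$ largest entries of each belief, and its error bound is useful only when little mass is discarded. We ask when the model itself guarantees this. We consider a robot on a planar grid of $n$ cells with arbitrary obstacles, location-independent slip, and a bumper that reports blocked steps. Its sensor has bounded leakage and separates every two cells by a fixed margin, however small. We prove that if the sensor is read twice per step, then $O(\log^2(1/\varepsilon))$ entries hold all but $\varepsilon$ of the belief in expectation, under every policy and at every time after a known start. The hidden constant is very large, but depends only on the sensor and slip parameters. This yields an error bound for σ-PBVI at the start belief whose truncation term does not depend on $n$. The exponent 2 is optimal. With one reading in the plane, or any fixed number of readings in three dimensions, $\Omega(n)$ entries can be necessary.**

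## I. Introduction

Point-based solvers for partially observable Markov decision processes (POMDPs) spend much of their time on dot products with beliefs. Wray and Zilberstein [1] accelerate point-based value iteration (PBVI) [2] by keeping the $k$ largest entries of each belief point and renormalizing. Their error bound for the resulting algorithm, σ-PBVI, charges for the discarded mass $1-\sigma$. They report that reachable beliefs in large domains tend to be concentrated, suggest $k\approx\log n$ or $k\approx\sqrt n$ for $n$ states, and demonstrate the method on a robot in a planar map. The value of σ, however, is measured after the beliefs have been generated.

We ask whether it can be predicted. *If every two cells of a map look at least slightly different, must the robot's beliefs be nearly sparse?* Motion keeps adding uncertainty, and a weak sensor may return only a tiny fraction of a bit per step. Moreover, different mixtures of distinguishable cells can look identical. In general, identifying a mixture of $k$ components takes $2k-1$ readings from the same component [3].

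The answer depends on the dimension and on the number of readings per step. In the navigation model of Section II, one reading is not enough in the plane. Two are enough for every separating sensor of bounded leakage, every map, and every feedback policy. In three dimensions, no fixed number is enough for all such sensors. With two readings and fixed sensor and slip parameters, an expected discarded mass of $1/\mathrm{poly}(n)$ needs only $k=O(\log n)$ on a line and $k=O(\log^2 n)$ in the plane.

We know of no earlier result that derives belief sparsity from an arbitrarily weak pairwise condition. Hsu, Lee, and Rong [4] show that sparse beliefs make planning easier, but take sparsity as a hypothesis. Golowich, Moitra, and Rohatgi [5] obtain quasipolynomial planning under *observability* [6], which separates all pairs of beliefs and requires at least $n$ observations. They show that separating only pairs of states leaves general POMDPs hard under the Exponential Time Hypothesis, and they ask for tractable classes with fewer observations than states. Our class admits $O(\log^2 n)$ observations.

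The role of dimension is familiar from a special case: an uncontrolled walker seen in images with independent pixel noise. Its posterior is a planted directed polymer, studied by the methods of statistical physics in [7], [8]. Related rigorous results concern detection of the path [9], strong disorder in the plane [10], [11], [12], and atoms of the polymer's endpoint distribution [13]. These works use a prescribed noise field. Our sensor may be designed adversarially, so that the signals of nearby cells cancel. The contrast between one reading and two comes from this possibility.

Section II defines the model. Section III proves three lemmas, the sparsity bound, and its consequence for planning. Section IV constructs domains that mark the limits of the result, and Section V concludes.

## II. Background

A POMDP has $n$ states, $m$ actions, $z$ observations, rewards in $[\underline R,\overline R]$, and discount factor $\gamma\in(0,1)$. We let the observation depend on the whole transition. The state at time $t$ is $X_t$, and the belief $b_t$ is its law given the history. Policies may depend on the entire history. By conditioning on any random seed, we may assume that they are deterministic.

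PBVI on a set $\hat B$ starts from the constant α-vector $\underline R/(1-\gamma)$. Each iteration retains, for every $\hat b\in\hat B$, a vector of the exact backup that is maximal at $\hat b$. We write $V_h^{\hat B}$ for the value function after $h$ iterations, and $V_h^*$ for exact value iteration from the same start. All α-vectors have entries in one interval of length $\Delta=(\overline R-\underline R)/(1-\gamma)$.

Let $\sigma_k(b)$ be the sum of the $k$ largest entries of $b$. This function is convex, and $|\sigma_k(b)-\sigma_k(b')|\le\frac12\|b-b'\|_1$. The σ-approximation $\hat b$ of $b$ satisfies $\|b-\hat b\|_1=2(1-\sigma_k(b))$ [1].

### A. Navigation POMDPs

The states form an arbitrary set $S$ of free cells in a torus $(\mathbb Z/L\mathbb Z)^d$. Every finite grid map fits in such a torus. Distances use the maximum norm.

Action $a$ draws a step $\xi\in\{-1,0,1\}^d$ from a law $\nu_a$ that does not depend on the location. If $X_t+\xi$ is free, the robot moves there and its bumper reports $c=0$. Otherwise it stays, and the bumper reports $c=\xi$. Thus
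$$X_{t+1}=X_t+\xi-c. \tag{1}$$
The *slip* is $v=\max_i\sum_a\mathrm{Var}_{\nu_a}(\xi_i)\le m$.

After the move, the robot takes independent *readings* from a law $O(a,X_{t+1},\cdot)$ on a finite set. For $\eta\in(0,2]$ and $\Lambda\ge1$, the sensor is *$(\eta,\Lambda)$-separating* if, for all $a$ and all $x\ne x'$,
$$\|O(a,x,\cdot)-O(a,x',\cdot)\|_1\ge\eta,\qquad \sum_y\max_x O(a,x,y)\le\Lambda. \tag{2}$$
The first condition is the weak observability of [5]. We call the second *bounded leakage*.

For example, give each cell a binary fingerprint, with any two fingerprints differing in a fixed fraction of positions. A reading that returns a random position and a noisy copy of its bit is separating with $\Lambda=2$. Fingerprints of length $O(\log n)$ suffice.

The robot may also receive an arbitrary *extra signal* whose law depends on the action, the new cell, and the readings. Other sensors are therefore allowed. This also covers any sensor that satisfies (2) after garbling, since its original readings can be treated as the extra signal.

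### B. Information Measures

Logarithms are natural. We write $H$ for entropy and $I$ for mutual information. For a fixed action and a belief $\pi$, let
$$P_\pi(y,y')=\sum_x\pi(x)\,O(a,x,y)\,O(a,x,y')$$
be the law of two readings. Define the squared Hellinger distance
$$D(\pi,\pi')=1-\sum_{y,y'}\sqrt{P_\pi(y,y')P_{\pi'}(y,y')}\in[0,1].$$

We use the following standard facts; see [14] for the entropy bounds.

- $\sqrt D$ satisfies the triangle inequality, and $\mathrm{KL}(P_\pi\|P_{\pi'})\ge2D(\pi,\pi')$.
- $\|\pi\|_2^2\ge e^{-H(\pi)}$.
- Adding an independent variable on the torus cannot decrease entropy.
- An integer variable of variance $s$ has entropy at most $\frac12\log(2\pi e(s+\frac1{12}))$.

## III. Sparsity of Reachable Beliefs

Throughout this section, $d\in\{1,2\}$ and an $(\eta,\Lambda)$-separating sensor is read twice per step.

We attach to each belief a *shortlist* of boundedly many cells, and compare the robot with an observer who is occasionally told the true cell. An entropy argument shows that either the true cell often lies on the shortlist, or the observer predicts the readings noticeably better than the robot. The second alternative cannot persist, because the observer is told too little.

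Set
$$\lambda=\Big(\frac{\eta}{8\sqrt\Lambda}\Big)^4,\qquad M=\Big\lceil\frac{36}{\lambda}e^{37v/\lambda}\Big\rceil,\qquad \theta=\frac1{4M},\qquad k_0=\lambda^{-M/16}.$$

### A. What Two Readings Reveal

A second reading squares the inner products between the cells' likelihood vectors, so these terms cannot cancel. The same positivity underlies the Welch bound [15].

**Lemma 1 (Shortlist):** For every action and every belief $p$, there is a set $\mathcal L\subseteq S$ with $|\mathcal L|\le k_0$ such that every belief $\pi$ satisfies
$$D(\pi,p)\ge\lambda\big(\|\pi\|_2^2-\pi(\mathcal L)\big)-\frac1{2M}. \tag{3}$$

*Proof:* Let $q$ be the probability law proportional to $\max_xO(a,x,\cdot)$, and let $f_x=O(a,x,\cdot)/q$ on its support. Then $0\le f_x\le\Lambda$. In $L^2(q)$ we have $\|f_x\|^2\le\Lambda$, and $\|f_x-f_{x'}\|\ge\eta$ for $x\ne x'$.

The density of $P_\pi$ with respect to $q\otimes q$ is $F_\pi=\sum_x\pi(x)f_x\otimes f_x\le\Lambda^2$. Hence
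$$D(\pi,p)=\frac12\int\big(\sqrt{F_\pi}-\sqrt{F_p}\big)^2\,d(q\otimes q)\ge\frac{\|F_\pi-F_p\|^2}{8\Lambda^2}. \tag{4}$$
Viewing these densities as operators on $L^2(q)$, the norm in (4) is the Frobenius norm.

The operator $F_p$ is positive semidefinite with trace at most $\Lambda$. Let $W$ be the span of its eigenvectors with eigenvalue above $4\Lambda/M$, and let $\Pi$ project onto $W^\perp$. Then
$$\dim W\le M/4,\qquad \|\Pi F_p\Pi\|^2\le4\Lambda^2/M.$$

Define $\mathcal L=\{x:\|\Pi f_x\|<\eta/4\}$. The projections onto $W$ of the vectors $f_x$, $x\in\mathcal L$, are at least $\eta/2$ apart and lie in a ball of radius $\sqrt\Lambda$. Comparing volumes gives
$$|\mathcal L|\le(1+4\sqrt\Lambda/\eta)^{M/4}\le(8\sqrt\Lambda/\eta)^{M/4}=k_0.$$

For any $\pi$, dropping nonnegative terms gives
$$\|\Pi F_\pi\Pi\|^2=\sum_{x,x'}\pi(x)\pi(x')\langle\Pi f_x,\Pi f_{x'}\rangle^2\ge(\eta/4)^4\sum_{x\notin\mathcal L}\pi(x)^2.$$
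The last sum is at least $\|\pi\|_2^2-\pi(\mathcal L)$. Finally,
$$\|F_\pi-F_p\|^2\ge\|\Pi(F_\pi-F_p)\Pi\|^2\ge\tfrac12\|\Pi F_\pi\Pi\|^2-\|\Pi F_p\Pi\|^2.$$
Substituting into (4) proves (3). ■

### B. Theoretical Analysis of the Belief Process

Fix a policy. For $t\ge1$, *round $t$* consists of the pair of readings $Y_t$ taken at $X_t$, the extra signal, the next move, and its bumper report. Let $G_t$ be everything observed before round $t$, and let $p_t$ be the law of $X_t$ given $G_t$.

The history $G_t$ determines the sensor used in round $t$. It therefore determines a shortlist $\mathcal L_t$ for $p_t$. We call time $t$ a *hit* if $X_t\in\mathcal L_t$.

**Lemma 2 (Hits or Prediction Errors):** Let $s,\tau\ge1$. For $u\ge s$, let $\mu_u$ be the law of $X_u$ given $G_u$ and $X_s$. Then
$$\mathbb E\Big[\sum_{u=s}^{s+\tau-1}\big(\mathbf 1\{X_u\in\mathcal L_u\}+D(\mu_u,p_u)\big)\,\Big|\,G_s,X_s\Big]\ge\theta\tau. \tag{5}$$

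*Proof:* Work conditionally on $G_s$ and $X_s$, and write the left side of (5) as $w\tau$.

We follow the entropy of the position after blurring it at different scales. Let $N_\ell$ be a sum of $\ell$ independent draws from each of the laws $\nu_a$, independent of everything else, with $N_0=0$. Put $H_\ell=H(N_\ell)$.

Before reduction modulo $L$, each coordinate of $N_\ell$ has variance at most $v\ell$. Since $d\le2$, we get $H_\ell\le\log(18(1+v\ell))$. Comparison with an integral and the choice of $M$ give
$$\lambda\sum_{\ell=1}^Me^{-H_\ell}\ge\frac{\lambda}{18v}\log\Big(1+\frac{vM}{1+v}\Big)\ge2, \tag{6}$$
where the middle term is read as its limit if $v=0$. This is the only essential use of $d\le2$.

Define $\Phi(u,\ell)=H(X_u+N_\ell\mid G_u)$. Fix $\ell\ge1$ and put $Z=X_u+N_\ell$. We claim that
$$\Phi(u+1,\ell-1)\le H(Z\mid G_u,Y_u)=\Phi(u,\ell)-I(Y_u;Z\mid G_u). \tag{7}$$
The bumper report is observed, so by (1) the left side equals $H(X_u+\xi+N_{\ell-1}\mid G_{u+1})$. Remove that report from the conditioning. Given what remains, the action is fixed and $\xi$ is independent of $X_u$. Adding one independent step of every other action turns $\xi+N_{\ell-1}$ into a copy of $N_\ell$. Now remove the extra signal from the conditioning. None of these operations decreases entropy, which proves (7).

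Let $\mu^Z$ be the law of $X_u$ given $G_u$ and $Z$. The readings are independent of $Z$ given $G_u$ and $X_u$. Therefore
$$\begin{aligned}
I(Y_u;Z\mid G_u)&\ge2\,\mathbb ED(\mu^Z,\mu_u)\\
&\ge\mathbb ED(\mu^Z,p_u)-2\,\mathbb ED(\mu_u,p_u)&&\text{by the triangle inequality}\\
&\ge\lambda\,\mathbb E\|\mu^Z\|_2^2-\tfrac1{2M}-\lambda\Pr(X_u\in\mathcal L_u)-2\,\mathbb ED(\mu_u,p_u)&&\text{by Lemma 1.}
\end{aligned}$$
By Jensen's inequality and the chain rule,
$$\mathbb E\|\mu^Z\|_2^2\ge e^{-H(X_u\mid Z,G_u)}=e^{\Phi(u,\ell)-\Phi(u,0)-H_\ell}.$$

Let $\phi_\ell$ be the average of $\Phi(u,\ell)$ over $s\le u<s+\tau$. Because $X_s$ is known,
$$\Phi(s,\ell-1)=H_{\ell-1}\le\Phi(s+\tau,\ell-1).$$
So the average of the left side of (7) is at least $\phi_{\ell-1}$. Averaging (7), and using Jensen's inequality and $\lambda\le2$, gives
$$\phi_\ell-\phi_{\ell-1}\ge\lambda e^{\phi_\ell-\phi_0-H_\ell}-\tfrac1{2M}-2w.$$

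Put $g_\ell=e^{\phi_0-\phi_\ell}\in(0,1]$. Then
$$g_{\ell-1}-g_\ell\ge g_\ell(\phi_\ell-\phi_{\ell-1})\ge\lambda e^{-H_\ell}-\tfrac1{2M}-2w.$$
Summing over $\ell=1,\dots,M$ and applying (6) yields $1\ge2-\frac12-2Mw$. Hence $w\ge\theta$. ■

Next we show that prediction errors cannot account for (5) over a long interval. The likelihood-ratio step is a quantitative merging-of-opinions argument in the tradition of [16], [6]. Let $\tau$ be the least positive integer with
$$\theta\tau\ge12+8\log(2\tau+1),$$
and set $\kappa=\theta/(16\tau)$.

**Lemma 3 (Hits Are Frequent):** For $s\ge1$ and $j\ge\tau$,
$$\Pr\big(\text{at most }\theta j/16\text{ hits in }[s,s+j)\mid G_s,X_s\big)\le2\,p_s(X_s)^{-1/3}e^{-\kappa j}.$$

*Proof:* Condition on $G_s$ and $X_s=x$. Take $J=\lfloor j/\tau\rfloor\ge j/(2\tau)$ consecutive blocks of length $\tau$, starting at $s$. Call $X_s,X_{s+\tau},\dots,X_{s+J\tau}$ the *checkpoints*.

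Let $\mu_u$ now be the law of $X_u$ given $G_u$ and the checkpoints up to time $u$. By the Markov property, only the latest checkpoint matters. Let $A$ be the number of hits in these blocks, and let $U$ be the sum of $D(\mu_u,p_u)$ over them.

Each block contributes between $0$ and $2\tau$ to $A+U$. By Lemma 2, its mean contribution is at least $\theta\tau$, given all states and observations up to its start. Since $e^{-y}\le1-y/2$ on $[0,1]$, successive conditioning gives $\mathbb Ee^{-(A+U)/(2\tau)}\le e^{-\theta J/4}$. Thus
$$\Pr(A+U\le\theta J\tau/4)\le e^{-\theta J/8}. \tag{8}$$

To bound $U$, let $o_u$ be everything observed in round $u$. Let $\tilde P_\pi$ be its law, after history $G_u$, when $X_u$ has law $\pi$. Define
$$\rho=\prod_{u=s}^{s+J\tau-1}\frac{\tilde P_{\mu_u}(o_u)}{\tilde P_{p_u}(o_u)}.$$
Given $G_u$ and the checkpoints so far, $o_u$ has law $\tilde P_{\mu_u}$. Since $o_u$ includes $Y_u$, the Cauchy–Schwarz inequality gives
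$$\sum_o\sqrt{\tilde P_{\mu_u}(o)\tilde P_{p_u}(o)}\le1-D(\mu_u,p_u)\le e^{-D(\mu_u,p_u)}.$$
Successive conditioning yields $\mathbb E[\rho^{-1/2}e^U]\le1$.

For $1\le i\le J$, let $\pi_i$ be the conditional probability of the realized value of $X_{s+i\tau}$, given $G_{s+i\tau}$ and the earlier checkpoints. Given $G_s$ alone, the joint probability of the observations and checkpoints is at most that of the observations:
$$p_s(x)\prod_i\pi_i\prod_u\tilde P_{\mu_u}(o_u)\le\prod_u\tilde P_{p_u}(o_u).$$
Each checkpoint has at most $(2\tau+1)^2$ possible values given the previous one. This number bounds the conditional mean of $1/\pi_i$, so
$$\mathbb E\rho\le(2\tau+1)^{2J}/p_s(x).$$

By Hölder's inequality,
$$\mathbb Ee^{2U/3}=\mathbb E\big[(\rho^{-1/2}e^U)^{2/3}\rho^{1/3}\big]\le p_s(x)^{-1/3}(2\tau+1)^{2J/3}.$$
Markov's inequality and the choice of $\tau$ now give
$$\Pr(U\ge\theta J\tau/8)\le p_s(x)^{-1/3}e^{-J}. \tag{9}$$

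Outside the events in (8) and (9), we have $A>\theta J\tau/8\ge\theta j/16$. The lemma follows because $J\ge\theta J/8\ge\kappa j$. ■

Frequent hits in the recent past confine the present position. This gives our main result.

**Proposition 1 (Sparsity):** There is an integer $K=\lambda^{-O(M)}$, depending only on $\eta$, $\Lambda$, and $v$, with the following property. Take any navigation POMDP with $d\in\{1,2\}$, slip $v$, and an $(\eta,\Lambda)$-separating sensor read twice per step. Take any policy, any $\varepsilon\in(0,\frac12]$, and any time $t$. Suppose that $b_0$ is a point mass or that $t\ge K\log(n/\varepsilon)$.

Then the history determines at most $K$ cells such that, with probability at least $1-\varepsilon$, the robot is within distance $K\log(1/\varepsilon)$ of one of them. Consequently,
$$\mathbb E[1-\sigma_k(b_t)]\le\varepsilon\quad\text{for all }k\ge k_\varepsilon:=\big\lceil K(2K\log(1/\varepsilon)+1)^d\big\rceil. \tag{10}$$

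*Proof:* Put $j=\lceil\kappa^{-1}\log(20k_0/(\kappa\varepsilon))\rceil$. Then $j\ge\tau$ and $\theta j\ge32$. If $b_0$ is a point mass and $t<j$, the robot is within distance $j$ of its start. Now suppose $t\ge j$.

Let $E$ be the event that $(t-j,t]$ contains at most $\theta j/32$ hits. On $E$, let $s$ be the last hit at or before $t-j$, or let $s=1$ if there is none. The interval $[s,t]$ has at least $j$ times, and its number of hits is at most
$$1+\theta j/32\le\theta(t-s+1)/16.$$

For each fixed $s$,
$$\mathbb E\big[\mathbf 1\{X_s\in\mathcal L_s\}\,p_s(X_s)^{-1/3}\big]=\mathbb E\sum_{x\in\mathcal L_s}p_s(x)^{2/3}\le k_0.$$
Likewise $\mathbb E[p_1(X_1)^{-1/3}]\le n_1$, where $n_1=9$ for a known start and $n_1=n$ otherwise. Lemma 3 and a union bound over $s$ give
$$\Pr(E)\le\frac{2k_0}{\kappa}e^{-\kappa j}+2n_1e^{-\kappa t}.$$
This is at most $\varepsilon$ for a known start. For an arbitrary start, it is at most $\varepsilon$ once $t\ge\kappa^{-1}\log(4n/\varepsilon)$.

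Call a free cell *popular* if it is within distance $j$ of $\mathcal L_u$ for more than $\theta j/32$ times $u\in(t-j,t]$. Popularity is determined by the history. Outside $E$, the cell $X_t$ is popular, since the robot moves at most one unit per step.

Choose a maximal set $C$ of popular cells at pairwise distances greater than $2j$. There are at most $jk_0$ pairs $(u,x)$ with $u\in(t-j,t]$ and $x\in\mathcal L_u$. Each member of $C$ is within distance $j$ of $x$ for more than $\theta j/32$ of these pairs, and no pair serves two members. Hence $|C|\le32k_0/\theta$. By maximality, every popular cell is within distance $2j$ of $C$.

Since $\tau=O(M\log M)$, some $K=\lambda^{-O(M)}$ satisfies, for all $\varepsilon$ and $n$,
$$32k_0/\theta\le K,\qquad 2j\le K\log(1/\varepsilon),\qquad \kappa^{-1}\log(4n/\varepsilon)\le K\log(n/\varepsilon).$$
This proves the first claim. The cells within distance $2j$ of $C$ number at most $k_\varepsilon$, and their expected mass under $b_t$ is at least $1-\varepsilon$. This proves (10). ■

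### C. Consequences for σ-PBVI

The bound in [1] uses the worst retained mass over all belief points, whereas (10) controls an expectation. The expectation suffices if we unroll the one-step argument of Pineau *et al.* [2] along an optimal policy.

**Proposition 2 (Error Bound):** Take a POMDP as in Proposition 1, a point mass $b_0$, a horizon $h$, and $\varepsilon\in(0,\frac12]$.

(a) Suppose that every belief reachable within $h$ steps is within $\ell_1$ distance $\delta$ of a finite set $B$. If $\hat B$ is the σ-approximation of $B$ with $k\ge k_\varepsilon$ entries, then
$$V_h^*(b_0)-V_h^{\hat B}(b_0)\le\frac{2(\overline R-\underline R)}{(1-\gamma)^2}(\delta+\varepsilon).$$

(b) There is an explicit set $\hat B$ of at most $n^K(6/\varepsilon)^{k_\varepsilon}$ beliefs, each with at most $k_\varepsilon$ non-zero entries, for which this error is at most $3\varepsilon(\overline R-\underline R)/(1-\gamma)^2$.

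*Proof:* Fix a belief $b$ and its nearest point $\hat b\in\hat B$. Among the vectors of the exact backup of $V_{i-1}^{\hat B}$, let $\alpha$ be maximal at $b$, and let $\hat\alpha$ be the one retained for $\hat b$. Then
$$(\alpha-\hat\alpha)\cdot b\le(\alpha-\hat\alpha)\cdot(b-\hat b)\le\Delta\,\mathrm{dist}(b,\hat B).$$
Hence $e_i=V_i^*-V_i^{\hat B}$ satisfies $e_i(b)\le\Delta\,\mathrm{dist}(b,\hat B)+\gamma\,\mathbb Ee_{i-1}(b')$, where $b'$ follows $b$ under an optimal action. Since $e_0=0$,
$$e_h(b_0)\le\Delta\sum_{t<h}\gamma^t\,\mathbb E\,\mathrm{dist}(b_t,\hat B), \tag{11}$$
with the expectation taken under an optimal $h$-step policy. Proposition 1 applies to that policy.

For (a), choose $b\in B$ within $\delta$ of $b_t$. Its σ-approximation satisfies
$$\|b_t-\hat b\|_1\le\delta+2(1-\sigma_k(b))\le2\delta+2(1-\sigma_k(b_t)).$$
Now apply (10) and (11).

For (b), put $k=k_\varepsilon$ and $N=\lceil k/\varepsilon\rceil$. For every $K$-tuple of free cells, consider the free cells within distance $K\log(1/\varepsilon)$ of the tuple. Include all beliefs on this set whose entries are multiples of $1/N$. Each tuple contributes at most $\binom{N+k}{k}\le(6/\varepsilon)^k$ beliefs.

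Restricting $b_t$ to the best such set and renormalizing costs at most $2\varepsilon$ in expectation. Rounding costs at most $k/N\le\varepsilon$. Apply (11). ■

For fixed $\eta$, $\Lambda$, and $v$, PBVI on the set in (b) runs in time $\mathrm{poly}(n,m,z,h)\exp(O(\log^3(1/\varepsilon)))$ and needs no expansion step.

## IV. Limiting Domains

All domains in this section are obstacle-free tori whose side $L\ge4$ is a power of two. There is one action, which changes each coordinate independently by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The sensors use Hadamard matrices, in which any two columns differ in exactly half of the rows.

### A. One Reading per Step

The parity of each coordinate is refreshed at every step. A sensor can use it as a one-time pad to hide its information about the other coordinate.

**Proposition 3 (One Reading Is Not Enough):** For $d=2$, there is a $(\frac14,\frac32)$-separating sensor with the following property when it is read once per step. From a uniform start, every reachable belief satisfies $\sigma_k(b_t)\le3k/(2n)$. From any start, $\limsup_t\sigma_k(b_t)\le3k/(2n)$ along every observation sequence.

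*Proof:* A reading is a triple $(i,g,e)$. Here $i\in\{1,2\}$ is uniform, and $g$ is a uniform row of an $L\times L$ Hadamard matrix. At cell $x$, the sign $e\in\{\pm1\}$ has mean $\frac12(-1)^{x_i}g(x_{3-i})$. The leakage is at most $\frac32$.

Two distinct cells differ in coordinate $3-i$ for some $i$. For that $i$ and half of the rows, their means are opposite, and the two laws of $e$ are at $\ell_1$ distance 1. Thus $\eta\ge\frac14$.

If the belief is uniform before a reading, then afterward it is
$$b(x)=\frac1n\Big(1+\frac e2(-1)^{x_i}g(x_{3-i})\Big)\le\frac3{2n}.$$
Since $\mathbb E(-1)^{\xi_i}=0$, the next move makes it uniform again. This proves the first claim.

The product of any $L$ consecutive unnormalized belief updates is one of finitely many strictly positive matrices. Each such matrix strictly contracts Hilbert's projective metric [17]. Beliefs from any start therefore merge with those from the uniform start, which proves the second claim. ■

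Reading this same sensor twice reuses the pad, and Proposition 1 then applies.

### B. Dimension and Rate

Part (b) below uses the standard second-moment method for directed polymers [18], [9]. We include it to delimit Proposition 1.

**Proposition 4 (Limits of the Sparsity Bound):** The following hold for every initial belief.

(a) Read the planar sensor of Proposition 3 twice per step. If $t\ge j$, $L\ge2j+1$, and $k<(2j+1)^2$, then $\mathbb E[1-\sigma_k(b_t)]\ge64^{-j}$. Hence the order $\log^2(1/\varepsilon)$ in (10) is optimal.

(b) For $d=3$ and any fixed number of readings per step, there is $\beta>0$ such that every $L$ admits a $(\beta,2)$-separating sensor with $\mathbb E\sigma_k(b_t)=O(\sqrt{k/n})$ for all $t\ge L^2$.

*Proof:* Let $Q$ be the law under which all readings are independent and uniform, and let $f_x$ be the density of a reading at $x$ relative to the uniform law. Reveal $X_{t-j}$. By convexity, this can only increase the expected value of $\sigma_k$.

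Let $Z(x)$ be the sum, over $j$-step paths from $X_{t-j}$ to $x$, of the path probability times the densities of the subsequent readings. The posterior is proportional to $Z$, and $\sum_xZ(x)$ is the density of those readings relative to $Q$. Therefore
$$\mathbb E\sigma_k(b_t)\le\mathbb E_Q\max_{|C|\le k}\sum_{x\in C}Z(x),\qquad \mathbb E_Q\sum_xZ(x)=1. \tag{12}$$

For (a), each of the $(2j+1)^2$ cells within distance $j$ is reached with probability at least $16^{-j}$. Each of the $2j$ densities is at least $\frac12$. So $Z(x)\ge64^{-j}$ on these cells, and every $C$ in (12) misses one of them.

For (b), a reading is a uniform row $g$ of an $n\times n$ Hadamard matrix together with a sign of mean $\beta g(x)$. This sensor is $(\beta,2)$-separating, and $\mathbb E_Qf_xf_{x'}=1+\beta^2\mathbf 1\{x=x'\}$. With $w$ readings per step, choose $\beta$ so that $\zeta=(1+\beta^2)^w-1\le1/42$.

Let $u(s)$ be the probability that two independent walks from one cell coincide at time $s$. For $1\le s\le L^2$, Fourier inversion gives
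$$u(s)=\Big(\frac1L\sum_{i=0}^{L-1}\cos^{4s}\frac{\pi i}L\Big)^3\le\Big(\frac1L+\frac1{\sqrt{2\pi s}}\Big)^3\le8s^{-3/2}.$$
In particular, $\zeta\sum_{s\le L^2}u(s)\le\frac12$.

Take $j=L^2$ and expand over the meeting times of two paths:
$$\mathbb E_Q\sum_xZ(x)^2=(1+\zeta)\sum_{i\ge1}\zeta^{i-1}\sum_{\substack{s_1+\dots+s_i=j\\ s_1,\dots,s_i\ge1}}u(s_1)\cdots u(s_i).$$
One of the $i$ gaps is at least $j/i$. The right side is thus at most
$$16\,j^{-3/2}\sum_{i\ge1}i^{5/2}\,2^{-(i-1)}=O(1/n).$$
Applying the Cauchy–Schwarz inequality in (12) completes the proof. ■

## V. Conclusion

In planar navigation, the concentration on which the σ-approximation relies can be derived from the model. With location-independent slip and reported collisions, two readings of any separating sensor of bounded leakage suffice, whatever the map and policy. After a known start, $O(\log^2(1/\varepsilon))$ entries retain all but $\varepsilon$ of the belief in expectation. The statement fails with one reading and fails in three dimensions.

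The result does not prescribe a practical value of $k$, because our bound on $K$ is doubly exponential in $v\Lambda^2/\eta^4$. It also does not cover the robot of [1], whose two-valued bump sensor cannot separate all cells. Determining the true size of $K$, removing the leakage bound, and treating sensors that separate cells only over several moves remain open.
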